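# Dependent Volatility and Maximum Likelihood Estimation of Statistically Identified Structural Vector Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a likelihood built on independent non-Gaussian shocks estimates when the volatilities of the shocks are dependent. For conditionally Gaussian shocks, the global maximizer of the Student-$t$ likelihood recovers, up to scale, every column of the impact matrix that is identified at all. A concavity condition characterizes the densities with this property. We prove a finite sample error bound that needs no stationarity, no mixing and no moments beyond the second. Its rate is minimax optimal, and independent shocks are already least favorable. For skewed mean independent shocks, the signs of cokurtosis contrasts decide whether the likelihood with many degrees of freedom finds the true shocks.

## 1 Introduction

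Structural vector autoregressions (SVAR) are often estimated with a likelihood that treats the shocks as independent and non-Gaussian, as in Lanne et al. (2017). Independence fails as soon as the volatilities of the shocks move together (Montiel Olea et al., 2022). A recent literature therefore turns to moment conditions that survive dependent volatility, see Keweloh (2023), Mesters and Zwiernik (2024), and Ribot et al. (2025).

Keweloh (2023) presents the choice as a trade between the precision of the likelihood and the robustness of the moments. A simulation in his appendix shows that maximum likelihood (ML) is biased under a common volatility process. For $T=5000$, the true impact matrix and the reported average ML estimate are

$$
\begin{bmatrix}10&0&0&0\\5&10&0&0\\5&5&10&5\\5&5&5&10\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}10.12&0.00&0.00&0.00\\5.06&9.90&-0.01&0.01\\5.06&4.96&9.12&4.30\\5.06&4.95&4.57&8.62\end{bmatrix}.
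$$

The bias has a pattern that is not discussed there. Once each column is rescaled to have diagonal element ten, every entry is within about $0.01$ of the truth. On the five true zeros, the ML estimator has less than half the total mean squared error of the moment estimator. Zero restrictions and relative impulse responses do not depend on the scale of a column. Does dependent volatility then cost the likelihood anything besides scale?

For shocks that are Gaussian given their volatilities, we show that it costs neither consistency nor the optimal rate. The Student-$t$ likelihood recovers every shock whose volatility is not proportional to that of another shock, and no method can recover more. If $\Delta$ measures how far the realized volatility paths are from proportional, the error is of order $1/(\Delta\sqrt T)$, whatever process generated the paths. No estimator has a better worst-case rate, even for independent shocks. The moment conditions implied by mean independence can fail in this class, so here the likelihood is the more robust estimator. For general mean independent shocks the likelihood can fail, and we locate the dividing line when the degrees of freedom are large.

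The closest earlier work is Kawanabe and Müller (2005). Building on Amari and Cardoso (1997) and Hyvärinen and Hurri (2004), they show that the estimating equations of many independent component algorithms remain unbiased under dependent variances, and they study local stability. Ribot et al. (2025) prove generic identification under pairwise mean independence and also examine when classical methods recover such shocks. For independent shocks, Gouriéroux et al. (2017) and Fiorentini and Sentana (2023) study misspecified densities, and the latter show that scaled impact effects remain consistent. These likelihood results rest on first-order conditions, which do not exclude a higher maximum elsewhere. Sims (2020) proves robustness of a Gaussian likelihood to misspecified regimes, provided average variances differ across the assumed regimes. To our knowledge, the global result under dependent volatility, its converse, and the minimax bound are new.

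Section 2 sets up the model. Section 3 finds the global optimum of the population likelihood. Section 4 contains the finite sample bounds. Section 5 treats skewed shocks, and Section 6 concludes.

## 2 Overview: SVAR and pseudo-likelihood

Let $u_t=B_0\varepsilon_t$ be the reduced form shocks of a VAR with $n\ge2$ variables and invertible $B_0$. As in Keweloh (2023), $u_t$ is taken as observed, and $e(B)_t:=B^{-1}u_t$. Given densities $f_i$ with $\rho_i:=-\log f_i$, the ML estimator minimizes

$$
\log|\det B|+\frac1T\sum_{t=1}^T\sum_{i=1}^n\rho_i\big(e(B)_{it}\big) \tag{1}
$$

over all invertible $B$. Write $Q:=B^{-1}B_0$, with rows $q_i'$. Up to a constant, the population loss is

$$
L(Q):=-\log|\det Q|+\sum_{i=1}^nE[\rho_i(q_i'\varepsilon_t)].
$$

A *scaled permutation* is a matrix with exactly one non-zero element in each row and column. The matrix $B$ equals $B_0$ up to the scale, sign and order of its columns exactly when $Q$ is a scaled permutation. We write $\iota_j$ for the $j$-th unit vector and $|\cdot|$ for the Euclidean or Frobenius norm.

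Sections 3 and 4 assume *conditionally Gaussian shocks*. For some filtration $\mathcal F_t$,

$$
\varepsilon_{jt}=\sigma_{jt}z_{jt},\qquad j=1,\dots,n, \tag{2}
$$

where $\sigma_t\in(0,\infty)^n$ is $\mathcal F_{t-1}$-measurable, and $z_t\sim\mathcal N(0,I)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The filtration may contain latent variables. Thus (2) covers GARCH, stochastic volatility, Markov switching and breaks, with any dependence across shocks. It also covers Student-$t$ or Laplace innovations, whose mixing variables can be absorbed into $\sigma_t$.

## 3 Dependent volatility

This section first explains why the likelihood can survive dependent volatility. It then finds all global optima and characterizes the densities for which they are correct. We drop the time index and assume $E[\sigma_j^2]=1$ and $E|\log\sigma_j|<\infty$.

### 3.1 Intuition

For smooth densities and diagonal $Q$, the derivative of $L$ with respect to $Q_{ij}$, $i\ne j$, is $E[\rho_i'(Q_{ii}\varepsilon_i)\varepsilon_j]$. It vanishes for mean independent shocks. Suitably rescaled true shocks therefore solve the first-order conditions. This is the argument of Kawanabe and Müller (2005), and it fits the pattern in the simulation. It does not say whether the solution is a minimum.

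For the global picture, let $Z\sim\mathcal N(0,1)$ and define

$$
G_i(v):=E[\rho_i(\sqrt vZ)].
$$

Given $\sigma$, the innovation $q'\varepsilon$ is Gaussian with variance $\sum_jq_j^2\sigma_j^2$. For $|q|=1$, mixing shocks thus averages their variances. If $G_i$ is concave, averaging raises the loss for every realization of $\sigma$, so the dependence among the volatilities plays no role. Concavity in the squared weights is used for independent Gaussian mixtures by Eskenazis and Gavalakis (2024). Related arguments for independent sources appear in Palmer et al. (2010).

Two obstacles remain. The rows of $Q$ need not be orthogonal, and each row has its own density. Hadamard's inequality handles the first, as in Pham and Cardoso (2001). The second is handled by rescaling the shocks with the dual variables of the problem of assigning densities to shocks.

### 3.2 Identification

Let $\mathcal D$ contain the positive, continuous, even densities that are non-increasing on $[0,\infty)$ and satisfy $\rho(y)=O(1+y^2)$. The *two-piece version* of $f\in\mathcal D$, with mode $m$ and asymmetry $a\in(-1,1)$, equals $f((y-m)/(1-a))$ for $y<m$ and $f((y-m)/(1+a))$ otherwise. Up to scale, this includes the skewed $t$ densities of Hansen (1994) and Fernández and Steel (1998).

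Put two shocks in the same *group* if their volatilities are almost surely proportional, which under the normalization means equal. Let $\mathcal O$ be the set of orthogonal matrices that mix shocks only within groups.

**Proposition 1.** *Let the shocks satisfy (2), with any joint law of $\sigma$. Let $f_1,\dots,f_n\in\mathcal D$ have strictly concave $G_1,\dots,G_n$.*

1. *The minimum of $L$ is attained. Every minimizer has the form $Q=PO$ with a scaled permutation $P$ and $O\in\mathcal O$, and every $O\in\mathcal O$ occurs. In particular, if shock $j$ is alone in its group, every optimal $B$ contains a multiple of the $j$-th column of $B_0$.*

2. *If the modes and asymmetries of the two-piece versions are estimated jointly with $B$, every minimizer sets them to zero, and the first statement continues to hold.*

*Proof.* See Appendix A.1. ∎

The function $G$ is strictly concave whenever $\rho(\sqrt{\cdot})$ is concave and not affine. This covers the Student-$t$, logistic and Laplace densities and all non-degenerate finite scale mixtures of normals. The result holds for each choice of densities, so it also holds for joint minimizers over their shape parameters.

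The remaining ambiguity cannot be removed, because $B_0O'$ and $O\varepsilon$ give the same data and satisfy (2). Non-proportional volatility is the known condition for identification through heteroskedasticity, see Lewis (2021) and Milunovich (2026). Proposition 1 shows that a likelihood with no volatility model reaches this limit from the unconditional law of $u_t$.

Mean independence does not reach it. Let $n=2$ and let $(\sigma_1,\sigma_2)$ be exchangeable but not equal. The law of $\varepsilon$ is invariant under $(\varepsilon_1,\varepsilon_2)\mapsto\pm(\varepsilon_2,\varepsilon_1)$. Hence the two innovations $(\varepsilon_1\pm\varepsilon_2)/\sqrt2$ are mutually mean independent, and no moment condition implied by mean independence excludes them. The likelihood does. Ribot et al. (2025) note the same rotation for uniform shocks. With i.i.d. volatilities, it also shows that the second statement of Proposition 1 in Keweloh (2023) needs an extra condition, such as the one in Mesters and Zwiernik (2024).

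### 3.3 Choice of the density

Concavity is also necessary among densities whose loss is convex in the logarithm of the scale. The Student-$t$ density is one of these.

**Proposition 2.** *Use the same $f\in\mathcal D$ for all shocks, and let $s\mapsto\rho(e^s)$ be convex. The following are equivalent.*

1. *$G$ is strictly concave.*
2. *For every law of $\sigma$ with no two proportional volatilities, the minimum of $L$ is attained, and only at scaled permutations.*

*Proof.* See Appendix A.2. ∎

Heavy tails are therefore not enough. The density proportional to $1/(1+y^4)$ has infinite kurtosis, but $G(v)=G(0)+3v^2+o(v^2)$ is not concave near zero.

## 4 Finite sample performance

Proposition 1 holds for every law of $\sigma$. It therefore holds for the empirical law of the realized path $\sigma_1,\dots,\sigma_T$. The sample loss differs from the population loss under that law by a martingale. This section uses these two facts to bound the error without assumptions on the dynamics of volatility.

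Let $\hat B_T$ be any minimizer of (1) with Student-$t$ densities whose degrees of freedom satisfy $0<\underline\nu\le\nu_i\le\bar\nu<\infty$. The $\nu_i$ may be fixed, estimated jointly with $B$, or chosen from the data in any other way. If no minimizer exists, set $\hat B_T=I$. With $b_i$ and $b_{0j}$ the columns of $B$ and $B_0$, the error for shock $j$ is

$$
\operatorname{err}_j(B):=\min_i\min_{c\in\mathbb R}\big|B_0^{-1}(c\,b_i-b_{0j})\big|\in[0,1].
$$

The distance of two realized volatility paths from proportionality is

$$
\Delta_{jk}:=\inf_{\lambda>0}\frac1T\sum_{t=1}^T\left(\frac{\sigma_{jt}^2-\lambda\sigma_{kt}^2}{1+\sigma_{jt}^2+\lambda\sigma_{kt}^2}\right)^2\in[0,1].
$$

It is zero exactly when the paths are proportional. For $K>0$, define the event

$$
\mathcal E_K:=\Big\{\tfrac1T\textstyle\sum_t\sigma_{jt}^2\le K\ \text{ and }\ \tfrac1T\sum_t\log\sigma_{jt}^2\ge-K\ \text{ for all }j\Big\}.
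$$

**Proposition 3.** *There is a constant $C$, depending only on $n,K,\underline\nu,\bar\nu$, such that the following holds for every $B_0$, every process (2), and all $T\ge1$, $\Delta\in(0,1]$ and $x\ge1$.*

1. *For the whole matrix,*
$$
P\left(\mathcal E_K,\ \min_{j\ne k}\Delta_{jk}\ge\Delta,\ \max_j\operatorname{err}_j(\hat B_T)>\frac C\Delta\sqrt{\frac xT}\right)\le e^{-x}.
$$

2. *If $\log T\le x\le\Delta^6T/C$, then for each single shock $j$,*
$$
P\left(\mathcal E_K,\ \min_{k\ne j}\Delta_{jk}\ge\Delta,\ \operatorname{err}_j(\hat B_T)>\frac C\Delta\sqrt{\frac xT}\right)\le e^{-x}.
$$

*Proof.* See Appendix A.3. ∎

For fixed $\Delta$, the first statement gives $\sqrt T$-consistency with Gaussian tails from bounded realized variances. By comparison, cokurtosis conditions need eighth moments of a common volatility to have finite variance. The second statement gives the rate $\sqrt{\log T/T}$ for an identified shock when the other shocks are not identified, for instance because several of them are Gaussian.

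The next result shows that the dependence on $T$, $\Delta$ and $x$ in the first statement is optimal.

**Proposition 4.** *There are constants $c,C>0$, depending only on $n$, with the following property. Let $0<\Delta\le1/72$, $x\ge1$ and $T\ge Cx$, and put $r:=c\min\{1,\Delta^{-1}\sqrt{x/T}\}$. There is a process (2) with serially and mutually independent shocks such that every estimator $\tilde B$ satisfies, for some orthogonal $B_0$,*

$$
P\Big(\mathcal E_2,\ \min_{j\ne k}\Delta_{jk}\ge\Delta,\ \max_j\operatorname{err}_j(\tilde B)\ge r\Big)\ge e^{-x}/8.
$$

*Moreover, the worst-case error probabilities of any test of $(B_0)_{12}=0$ against $|(B_0)_{12}|\ge r$ sum to at least $e^{-x}/2$.*

*Proof.* See Appendix A.4. ∎

Allowing arbitrary dependence among the volatilities thus leaves the minimax rate unchanged, and the likelihood that ignores the dependence attains it. This is a worst-case statement. A correct model of persistent volatility can do better at a particular process.

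The two bounds also apply to uncertain short-run restrictions. The adaptive ridge weights of Keweloh (2023) need a first-step estimator that separates true zeros from false ones. After labeling, the ML estimator separates a zero from any violation of larger order than $1/(\Delta\sqrt T)$. No method can do so uniformly for violations of smaller order.

## 5 Skewed shocks

Conditionally Gaussian shocks are symmetric. This section drops (2) and assumes only unit variances, finite fourth moments and mutual mean independence, $E[\varepsilon_j\mid\varepsilon_{-j}]=0$. Define

$$
\kappa_{jk}:=E[\varepsilon_j^4]+E[\varepsilon_k^4]-6E[\varepsilon_j^2\varepsilon_k^2],\qquad j\ne k.
$$

**Proposition 5.** *Use the Student-$t$ density with $\nu$ degrees of freedom for all shocks. There is a finite $\nu_0$, depending on the law of $\varepsilon$, such that for every $\nu\ge\nu_0$ the minimum of $L$ is attained and the following holds.*

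1. *If all $\kappa_{jk}>0$, every minimizer is a scaled permutation.*
2. *If some $\kappa_{jk}<0$, no minimizer is a scaled permutation.*

*Proof.* See Appendix A.5. ∎

The first statement is exact at each finite $\nu\ge\nu_0$. To interpret its condition, let $\varepsilon_j=\sigma_jz_j$, where the standardized $z_j$ are independent of each other and of $\sigma$, with any skewness and with excess kurtosis $\gamma_j$. Then

$$
\kappa_{jk}=3E[(\sigma_j^2-\sigma_k^2)^2]+\gamma_jE[\sigma_j^4]+\gamma_kE[\sigma_k^4].
$$

If all $\gamma_j>0$, the condition holds under any dependence among the volatilities. This includes the design quoted in the introduction, where $\gamma_j=2.4$.

The second statement shows where the warning in Keweloh (2023) does apply. Take a single common volatility with $E[\sigma^4]\ge2$ and standardized Bernoulli$(0.3)$ innovations, so that $\gamma_j\approx-1.24$. The shocks are skewed and leptokurtic, and coskewness identifies them. Yet $\kappa_{jk}<0$, so for large $\nu$ the likelihood mixes them. What matters is whether the heavy tails come entirely from the common volatility.

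## 6 Conclusion

For conditionally Gaussian shocks, dependent volatility affects the limit of the Student-$t$ ML estimator only through the scale of the columns. The estimator recovers every identified shock and attains the minimax rate over all volatility processes. Under stationarity, the unit variance scale can be restored from sample variances, as Fiorentini and Sentana (2023) discuss for independent shocks.

Three questions are not settled here. The finite sample bound treats the reduced form shocks as observed. For skewed shocks, the global result requires many degrees of freedom, so it does not cover the fitted skewed $t$ likelihood of the motivating simulation. Finally, the results concern the global optimum and do not rule out other local optima.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

We first decompose the loss. This step does not use the normalization $E[\sigma_j^2]=1$. Define

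$$
h_{ij}:=\min_{d>0}\big\{E[G_i(d^2\sigma_j^2)]-\log d\big\}.
$$

The minimum exists. Indeed, the objective is continuous and equals $E[-\log(|d\varepsilon_j|f_i(d\varepsilon_j))]+E\log|\varepsilon_j|$. The function $|y|f_i(y)$ is bounded and vanishes at zero and infinity. By Fatou's lemma, the objective diverges as $d\to0$ or $d\to\infty$.

By duality for the assignment problem (Kuhn, 1955), there are numbers $\alpha_i,\beta_j$ with $\alpha_i+\beta_j\le h_{ij}$ for all $i,j$, and with equality along a permutation. Normalize $\beta_1=0$. If equality holds at $(i,j)$, then $\beta_k-\beta_j\le h_{ik}-h_{ij}$ for all $k$. Hence

$$
|\beta_j|\le\max_{i,k} h_{ik}-\min_{i,k} h_{ik}. \tag{3}
$$

Write any invertible $Q$ uniquely as

$$
Q_{ij}=d_iU_{ij}e^{-\beta_j}, \tag{4}
$$

where $d_i>0$ and $U$ has rows of length one. Put $w_i:=(U_{i1}^2,\dots,U_{in}^2)$ and $s_j:=e^{-\beta_j}\sigma_j$. For $w$ in the unit simplex, define

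$$
\phi_i(d,w):=E\Big[G_i\Big(d^2\sum_jw_js_j^2\Big)\Big]-\log d-\alpha_i .
$$

**Lemma 1.** *If all $G_i$ are concave, then $\phi_i\ge0$, the minimum of $L$ is attained at a scaled permutation, and*

$$
L(Q)-\min L=-\log|\det U|+\sum_i\phi_i(d_i,w_i). \tag{5}
$$

*Proof.* Conditioning on $\sigma$ gives $E[\rho_i(q_i'\varepsilon)]=E[G_i(d_i^2\sum_jw_{ij}s_j^2)]$. Also, $\log|\det Q|=\log|\det U|+\sum_i\log d_i-\sum_j\beta_j$. So $L(Q)-\sum_i\alpha_i-\sum_j\beta_j$ equals the right side of (5).

By Hadamard's inequality, $-\log|\det U|\ge0$, with equality only for orthogonal $U$. At a vertex of the simplex, $\min_d\phi_i(d,\iota_j)=h_{ij}-\beta_j-\alpha_i\ge0$. Concavity in $w$ then gives $\phi_i\ge0$. All terms vanish when $U$ is the permutation above and the $d_i$ are optimal. ∎

*Statement 1.* At a minimizer, $U$ is orthogonal and

$$
0=\phi_i(d_i,w_i)\ge\sum_jw_{ij}\phi_i(d_i,\iota_j)\ge0 .
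$$

By strict concavity, $s_j=s_k$ almost surely whenever $U_{ij}U_{ik}\ne0$. Taking second moments gives $\beta_j=\beta_k$, and hence $\sigma_j=\sigma_k$. Thus each row of $U$ is supported on one group, and each row of $Q$ is a multiple of the corresponding row of $U$. This gives $Q=PO$. Conversely, $O\varepsilon$ has the law of $\varepsilon$ for $O\in\mathcal O$, so $L(QO)=L(Q)$.

*Statement 2.* For $y>\rho(0)$, write $\{\rho\le y\}=[-r(y),r(y)]$. Since $\rho$ is continuous and unbounded, $r$ is strictly increasing. The two-piece loss $\rho^{m,a}$ has as sublevel set an interval of the same length, centered at $m+ar(y)$. Moreover,

$$
E[\rho^{m,a}(q'\varepsilon)]=\rho(0)+\int_{\rho(0)}^\infty P\big(\rho^{m,a}(q'\varepsilon)>y\big)\,dy .
$$

Given $\sigma$, the variable $q'\varepsilon$ is centered Gaussian. Among intervals of a given length, the centered one therefore has strictly the largest probability. It follows that $E[\rho^{m,a}(q'\varepsilon)]\ge E[\rho(q'\varepsilon)]$. Equality requires $m+ar(y)=0$ for almost every $y$, that is, $m=a=0$. ∎

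### A.2 Proof of Proposition 2

Proposition 1 gives one direction. For the other, suppose that $G$ is not strictly concave. Since $G$ is continuous, there are $0<a<b$ with $2G((a+b)/2)\le G(a)+G(b)$.

The function $\psi(s):=G(e^{2s})-s$ is smooth and convex, and it diverges at both ends. So $\psi'$ takes all values near zero. For small $p>0$, we can therefore choose $v>0$ with

$$
\tfrac p2\psi'(\log\sqrt a)+\tfrac p2\psi'(\log\sqrt b)+(1-p)\psi'(\log\sqrt v)=0 .
$$

Let $(\sigma_1^2,\sigma_2^2)$ equal $(a,b)$, $(b,a)$ and $(v,v)$ with probabilities $p/2$, $p/2$ and $1-p$. Choose the remaining volatilities so that no two are proportional. The unit variance normalization only rescales the columns of $Q$ and can be ignored.

By convexity, the optimal scale for each of the first two shocks is one. A diagonal $Q$ with $Q_{11}=Q_{22}=1$ is therefore optimal among scaled permutations. Rotating its first two rows by $\pi/4$ changes the loss by

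$$
p\,\big[2G((a+b)/2)-G(a)-G(b)\big]\le0 .
$$

So the second statement fails. ∎

### A.3 Proof of Proposition 3

Constants $c,C>0$ depend only on $n,K,\underline\nu,\bar\nu$ and may change between lines. Put $\tau:=\sqrt{x/T}$ and $r_0:=\tau/\Delta$, and let $c_0$ be a sufficiently small constant.

For Statement 1, we may assume $\tau\le c_0\Delta$, because the errors are at most one. For Statement 2, the hypothesis gives $\tau\le c_0\Delta^3$. Partition the shocks into *blocks*: singletons for Statement 1, and the shock of interest and its complement for Statement 2.

Rescaling the rows of $Q$ does not affect the errors. We may therefore take $\rho_i=\mu_i\ell$, where $\ell(y):=\log(1+y^2)$ and $\mu_i:=(\nu_i+1)/2\le\bar\mu:=(\bar\nu+1)/2$. Then $G_i=\mu_ig$ with $g(v):=E[\log(1+vZ^2)]$.

**Step 1: The martingale term.** Let $I_t:=1\{\sum_{s\le t}|\sigma_s|^2\le nKT\}$. This indicator is $\mathcal F_{t-1}$-measurable, and on $\mathcal E_K$ it equals one for all $t\le T$. For $F:\mathbb R^n\to\mathbb R$, define

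$$
\mathbb MF:=\frac1T\sum_tI_t\big(F(\varepsilon_t)-E[F(\varepsilon_t)\mid\mathcal F_{t-1}]\big).
$$

If $|F(\xi)|\le A|\xi|$, then $|F(\varepsilon_t)|\le A|\sigma_t||z_t|$. The $t$-th summand thus has conditional moment generating function at most $\exp(C\lambda^2A^2I_t|\sigma_t|^2)$. Since $\sum_tI_t|\sigma_t|^2\le nKT$, the exponential supermartingale gives

$$
E[\exp(\lambda\,\mathbb MF)]\le\exp(C\lambda^2A^2/T)\quad\text{for all }\lambda\in\mathbb R .
$$

Now let $\theta$ range over a fixed bounded set in Euclidean space, with $|F_\theta(\xi)|\le A|\xi|$ and $|F_\theta(\xi)-F_{\theta'}(\xi)|\le A|\theta-\theta'||\xi|$. The process $\mathbb MF_\theta$ has sub-Gaussian increments. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) then gives

$$
P\Big(\sup_\theta|\mathbb MF_\theta|>CA\sqrt{x'/T}\Big)\le e^{-x'}\quad\text{for all }x'\ge1. \tag{6}
$$

Write $M(q):=\mathbb M[\ell(q'\cdot)]$. Let $R,R'$ be the constants specified in Step 2. Let $\mathcal S:=\{q:1/R'\le|q|\le R'\}$, restricted to the coordinate axes for Statement 1. We claim that, with probability at least $1-e^{-x}$,

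$$
\sup_{|q|\le R}|M(q)|\le C\tau, \tag{7}
$$

$$
\sup_{q\in\mathcal S,\ |b|\le r}|M(q+b)-M(q)|\le C\tau r\sqrt{r/r_0}\quad\text{for all }r\ge r_0. \tag{8}
$$

Bound (7) follows from (6), since $\ell(0)=0$ and $|\ell'|\le1$. For (8), it suffices to treat $r_m:=2^mr_0$ for $m=0,1,\dots$.

For Statement 1, use $F_{a,b}(\xi)=\ell(a\xi_j+r_mb'\xi)-\ell(a\xi_j)$ with $1/R'\le a\le R'$ and $|b|\le1$. Negative $a$ is covered because $M$ is even. The function $y\ell'(y)$ is $2$-Lipschitz, so

$$
\big|y\big(\ell'(y+y')-\ell'(y)\big)\big|\le3|y'| .
$$

Hence $|\partial_aF_{a,b}(\xi)|\le3R'r_m|\xi|$, and (6) applies with $A=Cr_m$.

For Statement 2, cover $\mathcal S$ by at most $CT^{n/2}$ balls of radius $r_m\ge T^{-1/2}$. For each center $q_0$, apply (6) to $\ell((q_0+2r_mb)'\xi)-\ell(q_0'\xi)$ with $|b|\le1$ and $A=2r_m$.

In both cases, take $x'=C(x+m)$ and a union bound, using $x\ge\log T$ in the second case. Since $\sqrt{(x+m)/T}\le2^{m/2}\tau$, the claim follows. The events (7) and (8) do not involve the $\nu_i$.

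From now on, assume (7), (8), $\mathcal E_K$ and the lower bound on the $\Delta_{jk}$. Let $L$ be the population loss under the empirical law of $\sigma_1,\dots,\sigma_T$. Up to a constant, the sample loss is

$$
L_T(Q)=L(Q)+\sum_i\mu_iM(q_i).
$$

**Step 2: Localization.** For a unit vector $a$, the loss $L$ depends on the length $e^s$ of the row $q_i=e^sa$ through the convex function

$$
\psi(s)=\frac{\mu_i}T\sum_tg\Big(e^{2s}\sum_ja_j^2\sigma_{jt}^2\Big)-s .
$$

We have $\log v-2\le g(v)\le v$. Together with concavity of the logarithm, this gives $\psi(0)\le\bar\mu K$ and $\psi(s)\ge\underline\nu s-\bar\mu(K+2)$ for $s\ge0$. Define $R$ by $\underline\nu\log R=\bar\mu(2K+5)$. Then $\psi(\log R)\ge\psi(0)+3\bar\mu$.

For small $c_0$, the supremum in (7) is at most one. The sample version of $\psi$ is also convex, and it too is larger at $\log R$ than at $0$. Shortening a row longer than $R$ therefore strictly lowers both $L$ and $L_T$. Both losses attain their minima, and all rows of all minimizers have length at most $R$.

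Let $\hat Q$ minimize $L_T$. Since $\ell\ge0$, we have $-\log|\det\hat Q|\le L_T(I)\le n\bar\mu(K+1)$, so $|\hat Q^{-1}|\le C$. The bounds on $\psi$ also give $-\log R\le h_{ij}\le\bar\mu K$, so $|\beta_j|\le C$ by (3).

Write $\hat Q$ as in (4). Then all $d_ie^{-\beta_j}$ lie in $[1/R',R']$, for a constant $R'$ that depends only on $n,K,\underline\nu,\bar\nu$. Comparing $\hat Q$ with a minimizer of $L$ and using (5) and (7) gives

$$
-\log|\det U|+\sum_i\phi_i(d_i,w_i)\le C\tau. \tag{9}
$$

We use twice the elementary inequalities

$$
y-1-\log y\ \ge\ (\sqrt y-1)^2\ \ge\ \frac12\Big(\frac{y-1}{y+1}\Big)^2,\qquad y>0. \tag{10}
$$

The eigenvalues $y_i$ of $UU'$ sum to $n$, so $-2\log|\det U|=\sum_i(y_i-1-\log y_i)$. By (9) and (10), $U$ is within $C\sqrt\tau$ of an orthogonal matrix.

**Step 3: Quantitative concavity.** Fix a row $i$ and write $\phi(w):=\phi_i(d_i,w)$. Put $X_t(w):=1+d_i^2\sum_jw_js_{jt}^2$, where $s_{jt}=e^{-\beta_j}\sigma_{jt}$, and define

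$$
D(w,w')^2:=\frac1T\sum_t\left(\frac{X_t(w)-X_t(w')}{X_t(w)+X_t(w')}\right)^2 .
$$

The function $D$ satisfies the triangle inequality, because $|y-y'|/(y+y')=\tanh(|\log(y/y')|/2)$ is a metric. Taking $\lambda=e^{2\beta_j-2\beta_k}$ in the definition of $\Delta_{jk}$ and using $d_ie^{-\beta_j}\ge1/R'$ gives $D(\iota_j,\iota_k)^2\ge c\Delta_{jk}$.

Next, $-g''(v)=E[Z^4/(1+vZ^2)^2]\ge c/(1+v)^2$, so $g(v)-c\log(1+v)$ is concave. Let $w=\sum_lp_lw^l$ be a convex combination, and put $y_l:=X_t(w^l)/X_t(w)$. Then

$$
\log X_t(w)-\sum_lp_l\log X_t(w^l)=\sum_lp_l(y_l-1-\log y_l).
$$

With (10), it follows that

$$
\phi(w)\ge\sum_lp_l\phi(w^l)+c\sum_lp_lD(w^l,w)^2. \tag{11}
$$

Let $j(i)$ be the index of the largest entry of $w_i$, and assign row $i$ to the block of $j(i)$. Apply (11) with the $w^l$ equal to the vertices. Since $w_{i,j(i)}\ge1/n$, (9) gives $D(\iota_{j(i)},w_i)^2\le C\tau$. For small $c_0$, the triangle inequality then gives $D(\iota_k,w_i)^2\ge c\Delta$ for every $k$ outside the block.

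Let $\omega_i$ be the mass of $w_i$ outside the block. Let $w_i^*$ be $w_i$ restricted to the block and renormalized. Apply (11) to the combination of $w_i^*$ and the vertices outside the block:

$$
\phi(w_i)\ge(1-\omega_i)\phi(w_i^*)+c\Delta\omega_i .
$$

Since $1-\omega_i\ge1/n$, (9) gives $\phi(w_i^*)\le C\tau$ and $\omega_i\le C\tau/\Delta$. Therefore

$$
\phi(w_i)-\phi(w_i^*)\ge(c\Delta-C\tau)\omega_i\ge c\Delta\omega_i. \tag{12}
$$

**Step 4: The determinant.** Put $\omega:=\sum_i\omega_i$. Let $V$ be $U$ with the entries of each row outside its block set to zero, and let $U^*$ be $V$ with rows normalized. Then $|U-V|^2=\omega$ and $|U-U^*|^2\le2\omega\le Cc_0$. So $V$ and $U^*$ are invertible, and each block is assigned exactly as many rows as it has shocks.

For invertible $Y$ with rows $Y_i$, define $\Lambda(Y):=\sum_i\log|Y_i|-\log|\det Y|\ge0$. For Statement 1, $U^*$ is a signed permutation, so $\Lambda(U)\ge0=\Lambda(U^*)$.

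For Statement 2, note that $\Lambda(V)=\Lambda(U^*)$. The gradient of $\Lambda$ at $V$ has the block pattern of $V$, so it is orthogonal to $U-V$. The Hessian of $\Lambda$ is positive semidefinite at orthogonal matrices, since they minimize $\Lambda$, and it is Lipschitz nearby. The segment from $V$ to $U$ lies within $C(\sqrt\tau+\sqrt\omega)$ of an orthogonal matrix. Taylor's theorem and $\tau\le c_0\Delta^3$ give

$$
\Lambda(U)-\Lambda(U^*)\ge-C(\sqrt\tau+\sqrt\omega)\,\omega\ge-C\sqrt{c_0}\,\Delta\omega .
$$

**Step 5: Conclusion.** Define $Q^*_{ij}:=d_iU^*_{ij}e^{-\beta_j}$. Its rows lie in $\mathcal S$, and $r:=\max_i|\hat q_i-q_i^*|\le C\sqrt\omega$. By (5), (12) and Step 4,

$$
L(\hat Q)-L(Q^*)\ge c\Delta\omega\ge c\Delta r^2 .
$$

On the other hand, $L_T(\hat Q)\le L_T(Q^*)$. If $r\ge r_0$, then (8) gives $c\Delta r^2\le C\tau r\sqrt{r/r_0}$. In all cases, $r\le Cr_0$.

If shock $j$ forms a block by itself, the $j$-th column of $Q^*$ equals $a\iota_i$ for some $a$ and $i$. Then

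$$
\operatorname{err}_j(\hat B_T)\le|a\hat Q^{-1}\iota_i-\iota_j|=|\hat Q^{-1}(Q^*-\hat Q)\iota_j|\le C\tau/\Delta .
$$

This proves both statements. ∎

### A.4 Proof of Proposition 4

Put $\delta:=\sqrt{18\Delta}\le1/2$. Let $\sigma_{jt}^2=1+\delta\zeta_{jt}$, with i.i.d. uniform signs $\zeta_{jt}$. Then $\mathcal E_2$ always holds.

By Hoeffding's inequality, with probability at least $1-n^2e^{-T/32}$, every ordered pair $j\ne k$ has $(\zeta_{jt},\zeta_{kt})=(1,-1)$ in at least $T/8$ periods. The ratio in the definition of $\Delta_{jk}$ is at least $2\delta/3$ in absolute value on the pattern $(1,-1)$ if $\lambda\le1$, and on the pattern $(-1,1)$ if $\lambda\ge1$. So on this event all $\Delta_{jk}\ge\delta^2/18=\Delta$. For $T\ge Cx$, the event fails with probability at most $e^{-x}/8$.

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Each shock has density $p=(\varphi_{1+\delta}+\varphi_{1-\delta})/2$, and

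$$
p'(y)+yp(y)=\frac{\delta y}2\left(\frac{\varphi_{1+\delta}(y)}{1+\delta}-\frac{\varphi_{1-\delta}(y)}{1-\delta}\right).
$$

For $|v-1|\le\delta$, we have $\varphi_v\le2\sqrt3\,p$. By the mean value theorem, $S(y):=p'(y)/p(y)+y$ satisfies $|S(y)|\le C\delta^2|y|(1+y^2)$.

Let $B_\theta$ rotate the first two coordinates by the angle $\theta$, and let $p_\theta$ be the density of $B_\theta\varepsilon_t$. The score for $\theta$ is $\pm(\varepsilon_2S(\varepsilon_1)-\varepsilon_1S(\varepsilon_2))$. The Fisher information is therefore a constant $J\le C\Delta^2$. Integrating the derivative of $\sqrt{p_\theta}$ gives $\|\sqrt{p_\theta}-\sqrt{p_0}\|_2\le\theta\sqrt J/2$. Hence $\int\sqrt{p_0p_\theta}\ge1-\theta^2J/8$.

Choose $\theta=\min\{\pi/4,\ c\Delta^{-1}\sqrt{x/T}\}$, with $c$ so small that $\theta^2J/8\le x/(4T)$. Le Cam's inequality states that $\int\min(f,f')\ge\frac12(\int\sqrt{ff'})^2$ for any densities $f,f'$ (Tsybakov, 2009, Lemma 2.3). The error probabilities of any test between $B_0=I$ and $B_0=B_\theta$ thus sum to at least

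$$
\tfrac12\big(1-x/(4T)\big)^{2T}\ge e^{-x}/2 .
$$

Since $|(B_\theta)_{12}|=\sin\theta$, this proves the claim about tests.

For orthogonal $B_0$, $\operatorname{err}_j(B)$ is the sine of the smallest angle between $b_{0j}$ and the line spanned by a column of $B$. If all errors relative to $I$ are below $\sin(\theta/2)$, every column of $B$ is within angle $\theta/2$ of a coordinate axis. The first column of $B_\theta$ is at angle at least $\theta$ from every axis. So the error relative to $B_\theta$ is at least $\sin(\theta/2)$.

Under one of the two hypotheses, any estimator therefore has error at least $\sin(\theta/2)$ with probability at least $e^{-x}/4$. Subtracting $e^{-x}/8$ completes the proof. ∎

### A.5 Proof of Proposition 5

Put $\eta:=1/(\nu+1)$. After rescaling and dropping constants, the loss of one shock is

$$
\frac{\log(1+\eta y^2)}{2\eta}=\frac{y^2}2-\eta\,r_\eta(y),\qquad r_\eta(y):=\int_0^y\frac{v^3}{1+\eta v^2}\,dv .
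$$

The loss is thus $L_0-\eta R_\eta$, where $L_0(Q):=|Q|^2/2-\log|\det Q|$ and $R_\eta(Q):=\sum_iE[r_\eta(q_i'\varepsilon)]$. We have $L_0\ge n/2$, with equality exactly for orthogonal $Q$. Since $0\le r_\eta''(y)\le3y^2$, dominated convergence shows that $R_\eta$ and its first two derivatives in $Q$ are jointly continuous in $(\eta,Q)$, including at $\eta=0$.

**Limits of minimizers.** The loss is convex in the log-length $s$ of each row. As $\eta\to0$, this convex function tends to $e^{2s}/2-s$, uniformly in the direction of the row. The limit is larger at $\log2$ than at $0$. As in Step 2 above, for small $\eta$ minimizers $Q_\eta$ exist and have rows of length at most two.

For every orthogonal $O$,

$$
0\le L_0(Q_\eta)-n/2\le\eta\big(R_\eta(Q_\eta)-R_\eta(O)\big).
$$

So each limit point of $Q_\eta$ is orthogonal and maximizes $R_0$ among orthogonal matrices. By mean independence, fourth moments in which some index appears exactly once vanish. This gives

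$$
4R_0(O)=\sum_jE[\varepsilon_j^4]-\sum_{j<k}\kappa_{jk}\sum_iO_{ij}^2O_{ik}^2 .
$$

*Statement 2.* If $\kappa_{jk}<0$, rotating the pair $j,k$ by $\pi/4$ gives a larger $R_0$ than any signed permutation. An orthogonal limit of scaled permutations is a signed permutation. So for small $\eta$, no minimizer is a scaled permutation.

*Statement 1.* Now the maximizers of $R_0$ are exactly the signed permutations. Suppose that, along a sequence $\eta\to0$, there are minimizers that are not scaled permutations. After permuting rows, changing signs and passing to a subsequence, $Q_\eta\to I$. Let $N\ne0$ be the off-diagonal part of $Q_\eta$.

The first-order conditions are

$$
QQ'-I=\eta\,\Gamma_\eta(Q),\qquad\Gamma_\eta(Q)_{jk}:=E[r_\eta'(q_j'\varepsilon)\,q_k'\varepsilon]. \tag{13}
$$

By mean independence, the off-diagonal part of $\Gamma_\eta$ vanishes at every diagonal matrix. Expanding around the diagonal part of $Q_\eta$ gives, for $j\ne k$,

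$$
\Gamma_\eta(Q_\eta)_{jk}=3E[\varepsilon_j^2\varepsilon_k^2]N_{jk}+E[\varepsilon_j^4]N_{kj}+o(|N|).
$$

The off-diagonal equations in (13) therefore imply $N_{jk}+N_{kj}=o(|N|)$. Equation (13) also shows that $\Gamma_\eta(Q_\eta)$ is symmetric. Hence

$$
0=\Gamma_\eta(Q_\eta)_{jk}-\Gamma_\eta(Q_\eta)_{kj}=-\kappa_{jk}N_{jk}+o(|N|).
$$

Since all $\kappa_{jk}>0$, this gives $|N|=o(|N|)$, a contradiction. ∎
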